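# HOW LONG PARAMETRIC CORRELATIONS AT THE SOFT EDGE REMAIN UNIVERSAL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithms, how long the largest level of stationary Dyson Brownian motion with unitary symmetry follows its universal limit, the Airy$_2$ process. Take $N$ levels of the Gaussian ensemble, or of the Laguerre ensemble with fixed parameter, and measure time in soft-edge units. We prove that, for large $N$ and $T\ge N^{1/3}$, the total variation distance between the two paths on $[0,T]$ lies between $1-CN/T$ and $(\ln N)^C(T/N)^{1/2}$. Universality therefore survives for about $N^{2/3}$ relaxation times of the whole spectrum and then fails. Lower-order corrections to the centring and scaling constants cannot postpone the failure.

---

The local statistics of the eigenvalues of large random matrices are largely independent of the ensemble, and so is the way the eigenvalues move when a parameter is varied. In the bulk, the second fact was found by Simons and Altshuler [1]. At the soft edge it was found by Macêdo [2], who described the motion by Dyson's Brownian motion [3]. He showed that the Gaussian and Laguerre unitary ensembles (GUE and LUE) have the same rescaled two-point function.

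Macêdo's formula is the first case of a determinantal structure [4], now called the Airy line ensemble, whose top line is the Airy$_2$ process [5,6]. Convergence of the edge dynamics has since been proved for other values of Dyson's index and for other models [7]. At a single time, the error for the largest level is of order $N^{-2/3}$ [8], and further corrections are known [9]. The covariance of the limit process decays as $t^{-2}$ [10]. To our knowledge, the length of the time interval on which the limit remains valid has not been determined.

The present work determines this length. Two guesses suggest themselves. In edge units the whole spectrum relaxes in a time $N^{1/3}$, and at such lags the two-point function of [2] is wrong by a constant factor. On the other hand, an error $N^{-2/3}$ in the one-time law would need a time $N^{4/3}$ to show up in averages. The answer turns out to be $N$.

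The mechanism is simple. With $\delta\asymp N^{-1/3}$, the tail $t^{-2}$ is replaced at finite $N$ by $\delta^2/(4\sinh^2(\delta t/2))$. The square of the difference has an integral of order $\delta^3$, so an empirical covariance detects it after a time $\delta^{-3}$. Most of the work lies in showing that no other functional of the path does substantially better. For this we borrow two ideas [11]. One is Kronig's identity, which writes the energy of free fermions as a quadratic form in their density. The other is the Anderson–Yuval replacement of a Fermi sea by an interaction of long range in time.

We use the free-fermion form of the model of [2], written in edge units. For the LUE with $n$ levels and parameter $\alpha>-1$, put $g=\alpha^2-1/4$ and
$$
\kappa=n+\frac\alpha2,\quad \Delta=(4\kappa^2-g)^{1/2},\quad z_0=2\kappa+\Delta,\quad \delta=\Big(\frac{4z_0}{\Delta^2}\Big)^{1/3},\quad y_0=\delta\Delta. \tag{1a}
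$$
The one-body Hamiltonian is $h=-\partial_x^2+V$, with
$$
V(x)=\frac{\delta^2y^2}{16}+\frac g{y^2}-\delta\kappa,\qquad y=x+y_0>0. \tag{1b}
$$
Its normalized eigenfunctions $\phi_j$ are proportional to $y^{\alpha+1/2}e^{-z/2}L_j^\alpha(z)$, where $z=\delta y^2/4$. The GUE is the limit $\alpha=\infty$, in which
$$
\delta=n^{-1/3},\qquad V(x)=x+\delta^2x^2/4. \tag{1c}
$$
In all cases $V(0)=0$, $V'(0)=1$ and $\delta\asymp n^{-1/3}$. The eigenvalues are $E_j=\delta(j-n+\frac12)$, $j\ge0$.

Let $\Psi=|\det[\phi_{j-1}(x_i)]_{i,j\le n}|$. The levels $X_1(t)>\dots>X_n(t)$ form the stationary diffusion with density $\Psi^2$ and transition density
$$
e^{t(E_0+\dots+E_{n-1})}\det\big[e^{-th}(x_i,x_j')\big]\,\Psi(x')/\Psi(x). \tag{2}
$$
This is Dyson's Brownian motion, with drift $2\nabla\ln\Psi$ and spectral gap $\delta$. Its space-time correlations are determinantal [4], with kernel $-\mathcal G$, where
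$$
\mathcal G(t;x,x')=\begin{cases}\ \ \,\sum_{E_j>0}e^{-tE_j}\phi_j(x)\phi_j(x'),&t>0,\\ -\sum_{E_j<0}e^{-tE_j}\phi_j(x)\phi_j(x'),&t\le0.\end{cases} \tag{3}
$$
Equivalently, $\mathcal G=(\partial_t+h)^{-1}=(2\pi)^{-1}\int e^{-i\omega t}G(i\omega)\,d\omega$, with $G(E)=(h-E)^{-1}$. The Airy line ensemble is obtained by replacing the sums with integrals of $e^{-tE}\mathrm{Ai}(x-E)\mathrm{Ai}(x'-E)\,dE$. The product $-\mathcal G(t)\mathcal G(-t)$ then becomes the universal function of [2].

Write $X^{n,\alpha}$ for the top level and $\mathcal A$ for the Airy$_2$ process. Let $d_T$ be the total variation distance between laws on $C[0,T]$. Our central result is the following.

*Fix $\alpha\in(-1,\infty]$. There is a constant $C$ such that, for all large $N$ and all $T\ge N^{1/3}$,*
$$
1-\frac{CN}{T}\ \le\ d_T\big(X^{N,\alpha},\mathcal A\big)\ \le\ (\ln N)^C\Big(\frac TN\Big)^{1/2}. \tag{4}
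$$
*The lower bound also holds for $a_NX^{N,\alpha}(c_Nt)+b_N$, for any sequences $a_N,c_N\to1$ and $b_N\to0$. If $\alpha$ is finite and $M/N$ has a finite positive limit different from $4$, both bounds also hold for $d_T(X^{N,\infty},X^{M,\alpha})$.*

We first estimate the one-body wave functions, uniformly in finite $\alpha$ and for large $n$. From (1),
$$
V''(x)=\frac{\delta^2}8\Big[1+\frac{3g}{z_0^2}\Big(1+\frac x{y_0}\Big)^{-4}\Big],\qquad -n^{-2}\le \frac g{z_0^2}\le1,\qquad y_0\ge\delta^{-2}. \tag{5}
$$
Thus on $x\ge-1/\delta$ the potential is convex, $V'\ge1/2$, and $x\le V\le x+C\delta^2x^2$. For such $x$ and real $s$ we also have
$$
\operatorname{Re}V(x+is)\le V(x), \tag{6}
$$
because $0\le y^{-2}-\operatorname{Re}(y+is)^{-2}\le3s^2y^{-4}$ and $g\ge-1/4$.

For $\operatorname{Re}E>-1/\delta$, put $k=\kappa+E/\delta$, $\mu=\alpha/2$ and $\varpi=\Gamma(k+\mu+\frac12)\Gamma(k-\mu+\frac12)$. The equation $-v''+Vv=Ev$ has the solutions
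$$
A=\Big(\frac{2\pi}{\delta\varpi y}\Big)^{1/2}W_{k,\mu}(z),\qquad U_\pm=\Big(\frac{2\varpi}{\pi\delta y}\Big)^{1/2}e^{\mp i\pi k}\,W_{-k,\mu}(e^{\mp i\pi}z), \tag{7}
$$
which are analytic in $E$. The first decays as $x\to+\infty$, and $U_\pm$ decays as $\operatorname{Im}x\to\pm\infty$. We indicate the energy by a subscript when necessary, and write $\{v,\tilde v\}=v\tilde v'-v'\tilde v$.

Whittaker's functions satisfy [13] $\{W_{k,\mu}(z),W_{-k,\mu}(e^{\pm i\pi}z)\}=e^{\mp i\pi k}$ in the variable $z$, and
$$
\frac{M_{k,\mu}(z)}{\Gamma(1+2\mu)}=\frac{e^{\pm i\pi(k-\mu-1/2)}W_{k,\mu}(z)}{\Gamma(\frac12+\mu+k)}+\frac{e^{\pm i\pi k}W_{-k,\mu}(e^{\pm i\pi}z)}{\Gamma(\frac12+\mu-k)}.
$$
It follows that $U_\pm=B\mp iA$, where $\{A,B\}=1$ and $A,B$ are real for real arguments. It also gives the solution $L$ that obeys the boundary condition at $y=0$, and hence the resolvent:
$$
L=B+mA,\qquad m(E)=\tan\frac{\pi E}\delta,\qquad G(E;x,x')=A_E(x)L_E(x')\quad(x\ge x'). \tag{8}
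$$
Taking residues, we find $\phi_j(x)\phi_j(x')=(\delta/\pi)A_{E_j}(x)A_{E_j}(x')$.

We shall use the following comparison several times. If $v''=\mathcal Vv$ on $[0,\infty)$, $\operatorname{Re}\mathcal V\ge p^2>0$ and $v\to0$, then $|v|''\ge p^2|v|$, and so $|v(s)|\le|v(0)|e^{-ps}$. By (6) it applies to $U_\pm$ on vertical rays. For $x\ge-1/\delta$ and $p^2=\operatorname{Re}E-V(x)>0$ we obtain
$$
|U_\pm(x\pm is)|\le|U_\pm(x)|e^{-ps},\qquad \pm\operatorname{Im}\frac{U_\pm'}{U_\pm}\ge p,\qquad |U_+U_-|\le\frac1p. \tag{9}
$$
In particular $U_\pm(x)\ne0$. The last bound uses $U_+U_-=2i/(U_+'/U_+-U_-'/U_-)$.

For real $E\ge-1/(2\delta)$, (9) gives $A^2\le U_+U_-\le1$ where $V\le E-1$. The differential equation carries a constant bound across the interval $E-2\le V\le E+1$, and the comparison applies beyond it. Hence
$$
|A_E(x)|\le C\min(1,e^{E-x}),\qquad x\ge-1/\delta. \tag{10}
$$
The eigenfunctions with $E_j<-1/(2\delta)$ decay at least at unit rate from $x=-1/(3\delta)$ on. Summing over $j$, we get for $x\ge-\delta^{-1/2}$ and $t\ge1/2$
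$$
\sum_{E_j<0}\phi_j(x)^2\le Cq(x),\qquad \sum_j\phi_j(x)^2e^{-t|E_j|}\le Cq(x)\frac{e^{-\delta t/8}}t. \tag{11}
$$
Here $q(x)=1+|x|$ for $x<0$, and $q(x)=e^{-x/4}$ for $x\ge0$.

As $n\to\infty$ with $E$ real and convergent, $A$ and $U_+$ have subsequential limits that solve Airy's equation. By (9) and (10), these are multiples of $\mathrm{Ai}(x-E)$ and $(\mathrm{Bi}-i\mathrm{Ai})(x-E)$. The relations $\operatorname{Im}U_+=-A$ and $\{A,U_+\}=1$ fix the multiples to be $\pm\sqrt\pi$. Therefore
$$
\delta^{-1}\phi_j(x)\phi_j(x')\to\mathrm{Ai}(x-E)\,\mathrm{Ai}(x'-E)\qquad\text{when }E_j\to E. \tag{12}
$$
These eigenfunction estimates are uniform in $\alpha$, so they hold for the GUE as well. They imply the known convergence of (3) to the Airy kernel.

We can now prove the lower bounds, for which we may assume $T\ge N$. Fix a large constant $x_*$. For integer $i$, let $\xi_i$ be the indicator of $a_NX^{N,\alpha}(c_Ni)+b_N\le x_*$. By (11), for $x,x'\ge0$ and at the time differences that occur,
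$$
|\mathcal G(t;x,x')|\le Ce^{-(x+x')/8}/(1+|t|).
$$

The joint cumulant of $\xi_{i_1},\dots,\xi_{i_p}$, with distinct indices, is given by the Fredholm series for the mean of their product, restricted to permutations that connect all $p$ times. For $p\le4$ and large $x_*$, this series converges absolutely, permutation by permutation.

Each such permutation defines a connected Eulerian multigraph on the times, which stays connected when one edge is removed. Let $l_1,\dots,l_{p-1}$ be the gaps between consecutive times. Remove an edge that crosses the largest gap, and choose a spanning tree in what remains. Among spanning trees on a line, the nearest-neighbour tree maximizes the product of the factors $(1+|t|)^{-1}$. The cumulant is therefore at most
$$
C(1+\max_r l_r)^{-1}\prod_r(1+l_r)^{-1}\le C\prod_r(1+l_r)^{-4/3}.
$$
Since $\xi_i^2=\xi_i$, a cumulant with repeated indices is a sum of products of cumulants with distinct indices that together link all the indices. Thus
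$$
\sum_l|\operatorname{Cov}(\xi_0,\xi_l)|+\sum_{i,j,l}|\operatorname{cum}(\xi_0,\xi_i,\xi_j,\xi_l)|\le C. \tag{13}
$$

If $\delta l\to\tau>0$, then (10) and (12) give $\delta^{-1}\mathcal G(\pm c_Nl;x,x')\to\pm\mathrm{Ai}(x)\mathrm{Ai}(x')/(2\sinh(\tau/2))$. Only the terms with exactly two edges between the two times survive at order $\delta^2$. Hence
$$
\delta^{-2}\operatorname{Cov}(\xi_0,\xi_l)\to c_*S_1(\tau),\qquad S_\varrho(\tau)=\frac{\varrho^2}{4\sinh^2(\varrho\tau/2)}. \tag{14}
$$
Here $c_*=[\det(1-K)\,(\mathrm{Ai},(1-K)^{-1}\mathrm{Ai})]^2>0$, and $K$ is the Airy kernel on $(x_*,\infty)$.

The same calculation gives (13) and (14) for $\mathcal A$, with $S_0=\tau^{-2}$ in place of $S_1$, as in [10]. For a second ensemble whose spacing is asymptotic to $\varrho\delta$, it gives $S_\varrho$. In the comparison of $X^{N,\infty}$ with $X^{M,\alpha}$ we have $\varrho^3=\lim4N/M$. So $\varrho\ne1$ in every case considered.

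The function $S_1-S_\varrho$ is not constant, since it tends to $(\varrho^2-1)/12$ at zero and to $0$ at infinity. Choose $\eta\in C_c^\infty(0,\infty)$ with $\int\eta'(S_1-S_\varrho)\,d\tau\ne0$, and set
$$
Z=\sum_{0\le i\le T/2}\ \sum_l\frac{\eta(\delta(l+1))-\eta(\delta l)}\delta\,\xi_i\xi_{i+l}.
$$
The coefficients are bounded, their sum over $l$ is zero, and $O(1/\delta)$ values of $l$ occur. By (14), the means of $Z$ under the two laws differ by at least $cT\delta$.

Now centre the $\xi_i$. By (13), the quadratic part of $Z$ has variance $O(T/\delta)$. The linear part cancels except at $O(1/\delta)$ sites near the ends, where its coefficients are $O(1/\delta)$. Its variance is therefore $O(\delta^{-3})=O(T)$. By Chebyshev's inequality, a threshold test on $Z$ errs with probability $O(1/(T\delta^3))=O(N/T)$. This proves all the lower bounds.

We turn to the upper bound, and may assume $T\le N$. We shall deform the ensemble by varying $\alpha$, and bound the rate at which any observable near the edge changes. Let $n\ge N$ and $-1<\alpha\le n^{20}$, and put
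$$
R=(\ln n)^4,\qquad \Lambda=\delta R,\qquad \sigma=1/(n+\alpha).
$$
We write $u\prec v$, or $u=O_\prec(v)$, if $|u|\le(\ln n)^Cv$. A quantity is *negligible* if it is smaller than every power of $1/n$. A dot denotes $\partial_\alpha$ at fixed $n,x,E$. From (1a) and (5), $|\dot\delta|\le C\sigma\delta$, and $|\dot V(x)|\le C\sigma\delta^2|x|^2$ for $\operatorname{Re}x\ge-1/\delta$.

Let $J=(-R_N/4,R_N/4)$, with $R_N=(\ln N)^4$. Count the levels in finitely many subintervals of $J$, at finitely many times in $[0,T]$. An *observable* $\Phi$ is a periodic function of these counts with $|\Phi|\le1$. We shall prove that, uniformly in $\Phi$,
$$
\partial_\alpha\mathbb E\Phi\prec\sigma\,(T\delta^3+\delta^2)^{1/2}. \tag{15}
$$
The proof has four steps. We bound the response of $\mathbb E\Phi$ to a smooth change of kernel, and then compute the change of kernel produced by a potential placed to the left of $J$. Next we choose such potentials to imitate a change of $\alpha$. Finally we estimate the variance of the resulting random variable.

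For the first step, Fourier expansion writes $\Phi$ as a finite sum $\sum_\zeta c_\zeta\prod_{i,r}(1-\zeta(t_r,X_i(t_r)))$, with each $\zeta$ supported in $J$. Hence $\mathbb E\Phi=\sum_\zeta c_\zeta\det(1+\zeta\mathcal G)$. Let $D_1$ and $D_2$ be the first two derivatives of this expression with respect to the kernel.

Thus $D_1$ acts on kernels $P(1,1')$ and $D_2$ on kernels $\mathcal P(1,1';2,2')$, where numerals denote space-time points. Since determinants are antisymmetric, $D_2[\mathcal P]=0$ whenever $\mathcal P$ is symmetric under $1\leftrightarrow2$. We claim that, for an absolute constant $\ell$,
$$
D_1[P]\prec\sum_{0\le i,j\le T+1}\|P\|_{C^\ell(\Box_i\times\Box_j)},\qquad D_2[\mathcal P]\prec n^2T^4\|\mathcal P\|_{C^\ell}. \tag{16}
$$
Here $\Box_i=[i-1,i+1]\times[-R/2,R/2]$, and in the last norm each point ranges over the union of these boxes.

By a partition of unity and Fourier series, it suffices to treat tensor products of smooth functions $v_j,\tilde v_j$, each supported in one box. Put $f_j=(\partial_t+h)v_j$ and $\tilde f_j=(-\partial_t+h)\tilde v_j$, so that $v_j=\mathcal Gf_j$ and $\tilde v_j=\mathcal G^{\mathsf T}\tilde f_j$. Let $\psi,\psi^\dagger$ be the fermion fields in imaginary time, and $\mathrm T$ the time ordering. For $r=1,2$, Wick's theorem gives
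$$
\Big\langle \mathrm T\,\Phi\prod_{j\le r}\psi(\tilde f_j)\psi^\dagger(f_j)\Big\rangle=\sum_\zeta c_\zeta\det(1+\zeta\mathcal G)\det_{i,j\le r}\Big[(\tilde f_i,v_j)-\big(\tilde v_i,(1+\zeta\mathcal G)^{-1}\zeta v_j\big)\Big], \tag{17}
$$
with singular cases understood by continuity. For $r=1$ the right side is $(\tilde f_1,v_1)\mathbb E\Phi-D_1[v_1\otimes\tilde v_1]$. For $r=2$ it is $D_2[v_1\otimes\tilde v_1\otimes v_2\otimes\tilde v_2]$ plus terms involving only $D_1$ and $\mathbb E\Phi$. It is therefore enough to bound the left side.

Represent Fock space by functions of ordered configurations. The many-body semigroup has a nonnegative kernel [12] and fixes $\Psi\ge0$. It is a contraction in every sector, because $\Psi$ fills exactly the negative levels. Taking absolute values of all kernels replaces $\Phi$ by at most $1$. It replaces each fermion operator at a fixed time by the boson operator $\mathsf b(|f|)$ or $\mathsf b^\dagger(|f|)$.

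Now $\|\mathsf b(|f|)\Psi\|^2$ is at most $\|f\|_2^2$ times the mean number of levels in the support of $f$, and that number is $\prec1$ by (11). Also $\|\mathsf b^\dagger(|f|)\Psi\|^2=\|f\|_2^2+\|\mathsf b(|f|)\Psi\|^2$. This settles $r=1$. For $r=2$, each of the four operators has norm at most $\sqrt{n+2}\,\|f\|_2$. This proves (16).

Changes of kernel can be produced by potentials. Let $\nu[f]$ be the centred version of $\int\sum_if(t,X_i(t))\,dt$. Weighting the process by $e^{-\nu[f]}$ replaces $\mathcal G$ by $(\partial_t+h+f)^{-1}$. Expanding to second order gives
$$
\operatorname{Cov}(\Phi,\nu[f])=D_1[\mathcal Gf\mathcal G], \tag{18a}
$$
$$
\operatorname{Cov}(\Phi,\nu[f_1]\nu[f_2])=D_1[\mathcal Gf_1\mathcal Gf_2\mathcal G+\mathcal Gf_2\mathcal Gf_1\mathcal G]+D_2[\mathcal Gf_1\mathcal G\otimes\mathcal Gf_2\mathcal G]. \tag{18b}
$$
If the functions do not decay in time, the time integrals are taken outside the covariances. They converge absolutely because of the spectral gap.

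The second step needs two more facts about $U_\pm$. Fix $x\in[-3R,-8]$. On the disc $|E|<|x|/2$, the function $\Theta=(2\pi i)^{-1}\ln(U_+/U_-)$ is analytic and real on the diameter, and we may take $0\le\Theta(0)<1$. It is an integer only where $A_E(x)=0$, that is, at Dirichlet eigenvalues of $h$ on $(x,\infty)$. These are real. Since $V(x')\ge x'$, at most $C|x|^{3/2}$ of them lie in the disc.

So $\Theta$ omits two integers $\pm M_0$, with $2\le M_0\le C|x|^{3/2}$. Schottky's theorem, applied to $\Theta/M_0$, gives $|\Theta|\le CM_0$ for $|E|\le|x|/4$. Hence $|\operatorname{Im}\Theta|\le C|x|^{1/2}|\operatorname{Im}E|$ for $|E|\le1$. Together with (9), this gives for $|E|\le1$
$$
|U_\pm(x)|\le e^{C\sqrt R|\operatorname{Im}E|},\qquad |A_E(x)|\le Ce^{C\sqrt R|\operatorname{Im}E|}\min(1,e^{-x}). \tag{19}
$$
The bound on $A$ extends to all $x\ge-3R$ as in (10). Derivatives in $x$ on $[-3R,R]$ cost only powers of $R$.

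The other fact is that, uniformly for $-3R\le x\le-R$ and $|E|\le R/2$,
$$
U_+U_-=(E-x)^{-1/2}(1+o(1)). \tag{20}
$$
Indeed, the function $s\mapsto U_\pm(x\pm is/\sqrt R)/U_\pm(x)$ is bounded by $e^{-s/2}$. It solves an equation whose coefficient approaches the constant $(E-x)/R$ locally uniformly. It therefore approaches the decaying exponential in $C^1$, which gives $U_\pm'/U_\pm\sim\pm i(E-x)^{1/2}$.

Call $\chi$ a *cutoff* if it vanishes for $x\ge-R$, equals a constant $\gamma$ for $x\le-3R$, and satisfies $\|\chi^{(j)}\|_\infty\prec(Cj^2/R)^j$ uniformly in $j\ge1$. Define
$$
\langle v,\tilde v\rangle=-\int\chi'\{v,\tilde v\}\,dx=\int v\,[h,\chi]\tilde v\,dx.
$$
On $|x|,|x'|\le R/2$ we have three exact formulas. The first is
$$
G(E)\chi G(F)=I(E,F)\,A_E\otimes A_F,\qquad I(E,F)=\int\chi L_EL_F\,dx=\frac{\langle L_E,L_F\rangle}{E-F}. \tag{21a}
$$
It follows from (8) and $\{L_E,L_F\}'=(E-F)L_EL_F$.

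For the second, let $\chi_1'$ be supported in $(-3R,-2R)$ and $\chi_2'$ in $(-2R,-R)$. Subscripts will indicate which cutoff is meant. Then
$$
G(E)\chi_1G(F)\chi_2G(E)=Y(E,F)\,A_E\otimes A_E,\qquad Y=\frac{\gamma_2I_1(E,E)-\langle A_F,L_E\rangle_2\,I_1(E,F)}{E-F}. \tag{21b}
$$
Indeed, $(E-F)G(F)\chi_2L_E=\chi_2L_E-G(F)[h,\chi_2]L_E$, and on the support of $\chi_1$ this equals $\gamma_2L_E-\langle A_F,L_E\rangle_2L_F$. By transposition, the product with $\chi_1$ and $\chi_2$ in the other order has the same kernel.

The third formula holds when $\gamma=1$:
$$
\dot G(E)+G(E)(1-\chi)\dot V\,G(E)=-\langle L_E,\dot L_E\rangle\,A_E\otimes A_E. \tag{21c}
$$
To obtain it, let $v=G(E;\cdot,x')$ and apply $G(E)$ to $(h-E)(1-\chi)\dot v=-(1-\chi)\dot Vv-[h,\chi]\dot v$.

A cutoff reflects almost nothing. More precisely, for $|E|,|F|\le1$,
$$
\frac{\langle U_{\pm,E},U_{\pm,F}\rangle}{E-F}=O(e^{-cR^{3/4}}),\qquad \langle U_{\pm,E},\dot U_{\pm,E}\rangle=O(e^{-cR^{3/4}}). \tag{22}
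$$
To see this, note that each Wronskian is an integral from $x$ to $x\pm i\infty$ of $U_\pm U_\pm$, multiplied by $F-E$ or by $-\dot V$. Remove the factor $F-E$. By (9) and (19), the $j$th antiderivative along the same ray is at most $e^{C\sqrt R}(C/\sqrt R)^j$. Integrating by parts $\lfloor cR^{3/4}\rfloor$ times gives (22).

Put $u=E-F$, $\varepsilon=(E+F)/2$, $\theta(u)=u^{-1}\tan(\pi u/\delta)$, and
$$
a(u,\varepsilon)=\frac{\langle A_E,B_F\rangle+\langle A_F,B_E\rangle}2,\qquad b(u,\varepsilon)=\frac{\langle A_E,A_F\rangle+\langle B_E,B_F\rangle}{2u}.
$$
Both functions are linear in $\chi$, analytic, and even in $u$. They are $\prec1$ for $|u|,|\varepsilon|\le R^{-1/2}$, and $a(0,\varepsilon)=\gamma$.

Suppose that $|E|,|F|\le1$ and $\operatorname{Re}E=\operatorname{Re}F\in[-\delta/4,\delta/4]$, so that $|m|\le1$ at both points. Insert $U_\pm=B\mp iA$ into (22). With errors $O(e^{-cR^{3/4}})$, we get
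$$
\begin{aligned}
I(E,F)&=(1+m(E)m(F))(\theta a+b),\\
\langle A_F,L_E\rangle&=a-u\,m(E)\,b,\\
\langle L_E,\dot L_E\rangle&=-\dot m+(1+m^2)\,\Xi(E).
\end{aligned} \tag{23}
$$
In the last line $\gamma=1$ and $\Xi(E)=\langle A_E,\dot A_E\rangle=-\int(1-\chi)\dot VA_E^2\,dx$. By (19), $\Xi\prec\sigma\delta^2$ for $|E|\le R^{-1/2}$. Note that $(1+m(E)m(F))\theta$ is the divided difference $m[E,F]$.

Only low frequencies matter. From now on $F=E\pm i\lambda$, with $\delta^{30}\le|\lambda|\le\Lambda$. We claim that for $E=i\omega$ and $|\omega|\ge2\Lambda$, the three kernels (21) and their spatial derivatives are negligible, even after multiplication by any power of $1+|\omega|$. For $|\omega|\le3/4$ this follows from (19) and (23), because $1+m(E)m(F)$ and $1+m(E)^2$ are $O(e^{-2\pi R})$.

For larger $|\omega|$ we use an estimate of Combes–Thomas type [14], valid for $|\omega|\ge1/2$. Let $v\in L^2$ solve $(h-i\omega)v=0$ on $(-R,\infty)$. Put $\mathcal M(x)=\int_x^\infty|v|^2$ and $p=(R+|\omega|)^{1/2}$. For $|x|\le R$ the equation gives
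$$
|\omega|\mathcal M(x)=|\operatorname{Im}\bar vv'(x)|\le Cp^2\big(\mathcal M(x)-\mathcal M(x+1/p)\big).
$$
Iterating, $\mathcal M(-R/2)\le e^{-c\sqrt{R|\omega|}}\mathcal M(-R)$. Apply this to $v=G(i\omega)f$, with $f$ supported to the left of $-R$. By duality, for $|x|\le R/2$, the function $G(i\omega;\cdot,x)$ and its $x$-derivatives have $L^2$ norm $O(e^{-c\sqrt{R|\omega|}})$ to the left of $-R$. This settles (21a) and (21b).

The right side of (21c) is $-\dot G(E)$ applied to the smooth, compactly supported function $[h,\chi]G(E;\cdot,x)$. That function is equally small, with all its derivatives. So we need only a polynomial bound for $\dot G$ on such functions.

The identity $\partial_\alpha L_j^\alpha=\sum_{i<j}L_i^\alpha/(j-i)$ shows that $\phi_j(x)\phi_j(x')$ and its $\alpha$-derivative have $C^\ell$ norm at most $(n+j)^C$ on $[-3R,R]^2$. This is uniform as $\alpha\downarrow-1$, since $1/\Gamma(\alpha+1)$ is smooth there. The required bound follows by differentiating
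$$
G(E)f=\sum_j\frac{\phi_j\,(\phi_j,h^rf)}{E_j^r(E_j-E)}
$$
with $r$ large. The claim is proved. The same bounds show that (3) is continuously differentiable in $\alpha$.

In the third step we choose the cutoffs. For each of the intervals $(-3,-2)$ and $(-2,-1)$ of the variable $x/R$, fix one step from $1$ to $0$ and sixty bumps, all of Gevrey class 2. Choose the bumps so that the matrix of their integrals against $|x/R|^{-1/2-j}$, $0\le j<60$, is invertible.

For a bump, $\gamma=0$ and $b(0,\varepsilon)=\frac12\int\chi\,U_{+,\varepsilon}U_{-,\varepsilon}\,dx$. By (20) and Cauchy's formula, the map
$$
\chi\mapsto\big(\gamma,\ (\partial_\varepsilon^jb(0,0))_{j<60}\big)
$$
is invertible on the span of the 61 functions, with inverse of norm $\prec1$.

For $u=i\lambda$, replace $\gamma$ in this map by $a(u,0)$, and $b(0,\varepsilon)$ by $b(u,\varepsilon)+\theta(u)(a(u,\varepsilon)-a(u,0))$. The map changes by $O_\prec(\delta)$, because $a-\gamma\prec|u|^2$ and $|u^2\theta|\le|\lambda|$. Each span therefore contains a cutoff, even in $\lambda$ and with coefficients $\prec1$, for which
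$$
a(i\lambda,0)=1,\qquad b(i\lambda,\varepsilon)+\theta(i\lambda)\big(a(i\lambda,\varepsilon)-1\big)\prec|\varepsilon|^{60}. \tag{24}
$$
Call these cutoffs $\chi_1^\lambda$ and $\chi_2^\lambda$. For $|\varepsilon|\le5\Lambda$ they satisfy $\gamma-1\prec\lambda^2$ and $a(i\lambda,\varepsilon)-1\prec\lambda^2\delta$. Moreover $b(i\lambda,\varepsilon)$ and $b(0,\varepsilon)$ are $\prec|\lambda|\delta$.

Now let $E$ lie in the rectangle $|\operatorname{Re}E|\le\delta/4$, $|\operatorname{Im}E|\le4\Lambda$. By (23),
$$
I_j(E,E\pm i\lambda)=m[E,E\pm i\lambda]+O_\prec(\delta^{60}),\qquad j=1,2. \tag{25a}
$$
Also $I_1(E,E)=\gamma_1m'(E)+O_\prec(|\lambda|\delta)$ and $\langle A_F,L_E\rangle_2=1+O_\prec(\lambda^2\delta)$. Thus $Y=m[E,E,F]+(\gamma_1\gamma_2-1)m'(E)/u+O_\prec(\delta)$. The middle term is odd in $u$, so
$$
\sum_\pm Y(E,E\pm i\lambda)=\sum_\pm m[E,E,E\pm i\lambda]+O_\prec(\delta). \tag{25b}
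$$
Next let $\chi$ be one of the two steps, and let $\chi_*$ be a combination of bumps with $b(0,0)=1$ and coefficients $\prec1$. Put $f_0=(1-\chi)\dot V+\Xi(0)\chi_*$. Since $\Xi(0)b(0,E)-\Xi(E)\prec\sigma\delta^2|E|$, with $b$ computed for $\chi_*$, formulas (21) and (23) give
$$
\dot G+Gf_0G=\big(\dot m+O_\prec(\sigma\delta^3)\big)A_E\otimes A_E,\qquad \dot m=-\frac{\dot\delta}\delta\,Em'(E). \tag{25c}
$$

It remains to cancel $\dot m$, and here the analogue of Kronig's identity enters. Let $w(\lambda)=\lambda^2/\sinh^2(\pi\lambda/\delta)$. If $\omega_3=\omega_1+\lambda$ and $\omega_4=\omega_2-\lambda$, the subtraction formula for the tangent gives
$$
w(\lambda)\,m[i\omega_1,i\omega_3]\,m[i\omega_2,i\omega_4]=\prod_{j=1}^4\operatorname{sech}\frac{\pi\omega_j}\delta. \tag{26a}
$$
The same weight satisfies
$$
\int_{\mathbb R}w(\lambda)\,m[E,E,E+i\lambda]\,d\lambda=\frac{2\delta}\pi\,Em'(E). \tag{26b}
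$$
Indeed, for $E=i\delta s_0/\pi$ the left side equals
$$
-\frac{i\delta}{\pi\cosh^2s_0}\ \mathrm{p.v.}\!\int\big(\coth s-\tanh(s_0+s)\big)\,ds=\frac{2i\delta s_0}{\pi\cosh^2s_0},
$$
and the identity extends to $|\operatorname{Re}E|\le\delta/4$ by analyticity. We therefore define
$$
Q=-\nu[f_0]-\frac{\pi\dot\delta}{4\delta^2}\int_{\delta^{30}\le|\lambda|\le\Lambda}w(\lambda)\;\nu\big[e^{-i\lambda t}\chi_1^\lambda\big]\,\nu\big[e^{i\lambda t}\chi_2^\lambda\big]\,d\lambda. \tag{27}
$$
Since $\partial_\alpha\mathbb E\Phi=D_1[\dot{\mathcal G}]$, equation (18) gives $\partial_\alpha\mathbb E\Phi-\operatorname{Cov}(\Phi,Q)=D_1[P]+D_2[\mathcal P]$. We estimate the two kernels in turn.

The kernel $P$ depends on the times only through $t-t'$. Its Fourier transform at $E=i\omega$ is
$$
\dot G+Gf_0G+A_E\otimes A_E\;\frac{\pi\dot\delta}{4\delta^2}\int w(\lambda)\sum_\pm Y(E,E\pm i\lambda)\,d\lambda,
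$$
with the range of $\lambda$ as in (27). Frequencies $|\omega|\ge2\Lambda$ contribute negligibly. In the rectangle, (25b), (25c) and (26b) show that the main terms cancel, leaving an analytic function $\prec\sigma\delta^3$.

Cut this function off smoothly between $|\omega|=2\Lambda$ and $3\Lambda$, use Cauchy's estimates, and integrate by parts twice. Up to a negligible term, $P$ and its derivatives are then $\prec\sigma\delta^4/(1+\delta^2(t-t')^2)$. This includes equal times, which by (3) are limits from $t<t'$. Hence (16) gives $D_1[P]\prec\sigma T\delta^3$.

The kernel $\mathcal P$ is an integral over the hyperplane $\omega_1+\omega_2=\omega_3+\omega_4$. The points $1,2$ carry the waves $e^{-i\omega t}A_{i\omega}(x)$ with frequencies $\omega_3,\omega_4$. The points $1',2'$ carry $e^{i\omega t}A_{i\omega}(x)$ with frequencies $\omega_1,\omega_2$. The amplitude is a constant multiple of $\dot\delta\,\delta^{-2}wI_1I_2$.

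By (25a), we may replace $wI_1I_2$ by (26a), and the domain by the set where all four $|\omega_j|\le\Lambda/2$. The error, including that from $|\lambda|<\delta^{30}$, is $\prec\sigma\delta^{30}$ in $C^\ell$. The new kernel is symmetric under $1\leftrightarrow2$, so $D_2$ annihilates it. Thus $D_2[\mathcal P]\prec n^2T^4\sigma\delta^{30}\prec\sigma\delta^{12}$, and
$$
\partial_\alpha\mathbb E\Phi=\operatorname{Cov}(\Phi,Q)+O_\prec(\sigma T\delta^3). \tag{28}
$$

The fourth step is a variance estimate. By the spectral gap, restricting the time integrals in $Q$ to $[-R/\delta,T+R/\delta]$ changes the covariance negligibly. Call the length of this interval $T'$. Since the number of levels is fixed, we may subtract from each cutoff its constant $\gamma$. By (11) we may then discard the region $x>R$, again with negligible error.

What remains of $Q$ is a linear term with a test function $\prec\sigma\delta^2$, and a bounded number of terms
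$$
\iint c(t-t')\,\mathcal N_1(t)\,\mathcal N_2(t')\,dt\,dt'.
$$
Here $\mathcal N_j(t)$ are centred linear statistics of bounded functions supported in $[-3R,R]$. The Fourier transform of $c$ is $\prec\sigma\delta$ and is supported in $[-\Lambda,\Lambda]$. Hence $\|c\|_2^2\prec\sigma^2\delta^3$ and $\|c\|_\infty\prec\sigma\delta^2$.

At distinct times, a joint cumulant of such statistics is a sum of cyclic traces of $\mathcal G$. By (11), the restriction of $\mathcal G(t)$ to $[-3R,R]$ has operator norm $\prec e^{-\delta|t|/8}/(1+|t|)$. For $t<0$ the same bound holds in trace norm, and every cycle has a step backwards in time. So the second and fourth cumulants, integrated in absolute value over all times but one, are $\prec1$. Therefore
$$
\operatorname{Var}Q\prec T'\big(\sigma^2\delta^4+\|c\|_2^2+\|c\|_\infty^2\big)\prec\sigma^2(T\delta^3+\delta^2). \tag{29}
$$
Equations (28) and (29), with the Cauchy–Schwarz inequality, prove (15).

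To reach the Airy ensemble we must also change $n$, and the Laguerre family lets us do so continuously. The pairs $(n,1)$ and $(n+1,-1)$ have the same $\kappa$ and $g$. As $\alpha\downarrow-1$, the function $\phi_0$ tends to zero on $J$, while $L_j^{-1}(z)=-(z/j)L_{j-1}^1(z)$ for $j\ge1$. Hence on $J$ the kernel for $(n+1,\alpha)$ tends to the kernel for $(n,1)$.

Start at $(N,\alpha)$ with $\alpha\le N^{20}$, and move $\alpha$ to $1$. On this stretch $\int\sigma\,|d\alpha|\le C\ln N$. Then let $\alpha$ run over $(-1,1]$ for $n=N+1,N+2,\dots$ in turn. By (11) and (12), $\mathbb E\Phi$ tends to its value in the Airy line ensemble. Integrating (15) gives, for $T\ge N^{1/3}$,
$$
|\mathbb E_{N,\alpha}\Phi-\mathbb E_{\rm Airy}\Phi|\le(\ln N)^C\Big(\frac TN\Big)^{1/2}+\sum_{n>N}\frac{(\ln n)^C}n\Big(\frac Tn+n^{-2/3}\Big)^{1/2}\le(\ln N)^{C'}\Big(\frac TN\Big)^{1/2}. \tag{30}
$$

For the GUE, we compare it directly with the LUE at $\alpha=N^{20}$. Write $\delta_\infty=N^{-1/3}$. When all $|x_i|\le N$, expanding (1a) in $\alpha^{-1/2}$ gives
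$$
\partial_i\ln\frac{\Psi_\alpha}{\Psi_\infty}=\frac{\alpha+\frac12}{y_i}-\frac{\delta y_i}4+\sum_{j\ne i}\frac1{y_i+y_j}+\frac{\delta_\infty x_i}2+\frac1{\delta_\infty}=O(N^2\alpha^{-1/2})=O(N^{-8}).
$$
By the usual bounds on extreme singular values of Gaussian matrices, both stationary laws give this box probability $1-O(e^{-cN})$. The GUE process stays in it up to time $N$ with probability $1-O(e^{-cN})$ as well. The initial laws are therefore within $O(N^{-6})$ in total variation. By Girsanov's theorem, the difference of drifts up to the exit time contributes relative entropy $O(N^{-14})$. So (30) holds for $\alpha=\infty$ too.

Finally we pass from observables to the top level. Let $\hat X(t)$ be the largest level in $J$, or $-R_N/4$ if there is none. The observables form an algebra that generates the counts in $J$. Hence (30) bounds the total variation distance between the laws of $(\hat X(t))_{t\in\mathbb Q\cap[0,T]}$ in the two systems.

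The one-point and increment estimates of [15] give $\mathbb P(\sup_{[0,1]}|\mathcal A|>s)\le Ce^{-cs}$. In the Airy ensemble, therefore, $\hat X=\mathcal A$ and $|\hat X|\le R_N/8$ on $[0,T]$, outside an event of negligible probability. In the finite system it follows that $|\hat X|\le R_N/8$ at all rational times, outside an event with probability of the order of (30). By (11) we may also assume $X_1(0)<R_N/4$.

A continuous path cannot cross $(R_N/8,R_N/4)$ without being there at a rational time. So on this event $\hat X=X_1$ at all rational times in $[0,T]$. This proves the upper bound in (4). The upper bound between the GUE and the LUE follows from the triangle inequality and the monotonicity of $d_T$ in $T$.

In conclusion, for the GUE and for the LUE with fixed parameter, the universal process describes the whole path of the top level up to times $N/(\ln N)^C$, and fails to do so for $T\gg N$. The first sign of finite size is the spacing $\delta$ of the fermion energies, which an empirical covariance detects almost as early as any test can. In particular, the top levels of the GUE and LUE of equal size become distinguishable on the time scale $N$. We have not removed the logarithms. Nor have we determined when the GUE of size $N$ separates from the LUE of size $4N$; their spacings agree to leading order, and only our upper bound applies.
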